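\documentclass[12pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\dt}{\,\mathrm{d}t}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
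\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Exponential turnpikes of generic port-Hamiltonian descriptor systems with more dissipation channels than inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State transitions with minimal energy supply are studied for nonlinear semi-explicit port-Hamiltonian descriptor systems with a Morse Hamiltonian and compact state and control constraints. When there are more dissipation channels than inputs, the following alternative is proved for an open and dense set of systems. If the end points can be joined through a critical point of the Hamiltonian, then optimal trajectories have an exponential turnpike at the finite set of critical points, with a bounded number of transitions. If they cannot, then there is no turnpike even at the manifold of zero dissipation. Examples show that neither genericity nor the condition on the number of inputs can be dropped.
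\end{abstract}

\section{Introduction}

An optimal control problem has a \emph{turnpike} if its solutions spend most of a long time horizon near a set that does not depend on the horizon. A turnpike theorem is the more informative the smaller this set is and the faster it is approached. A \emph{measure turnpike} only bounds the total time spent away from the set, which may be a whole manifold~\cite{FauFO22}. An \emph{exponential turnpike} also locates this time and gives exponential decay in between~\cite{TreZ15}. A recent survey is~\cite{TreZ25}.

We consider \emph{port-Hamiltonian} (pH) systems~\cite{MehU23} and minimize the energy supplied during a state transition. Up to a constant, this is the dissipated energy. The cost is therefore singular in the control, and it vanishes on the set $\MM$ of states without dissipation. For linear systems, turnpikes at subspaces were obtained in~\cite{SchPFWM21,FauMP22,PhiSF21}. Later work treats irreversible pH systems~\cite{PhiSW24} and optimality conditions on singular arcs~\cite{FauKM23,AroM24}. The result closest to ours is due to Karsai~\cite[Theorem~14]{Kar23}. It asserts a measure turnpike at $\MM$ for nonlinear pH descriptor systems. Its hypotheses are rank conditions, the existence of optimal trajectories and their confinement to a neighborhood of $\MM$, and controllability to and from $\MM$. The argument bounds the time spent at distance more than $\varepsilon$ from $\MM$ by $O(\varepsilon^{-2})$. Exponential turnpikes are named there as an open topic, and we know of no later result on them for the nonlinear problem.

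In this paper we show that, for most systems with more dissipation channels than inputs, the manifold can be replaced by a finite set and $O(\varepsilon^{-2})$ by $O(\log(1/\varepsilon))$. Our class of systems is narrower than that of~\cite{Kar23}: they are semi-explicit, the Hamiltonian is a smooth Morse function, and states and controls range over compact sets. Let $m$ be the number of inputs, and write the dissipation matrix as $R=\Gamma\Gamma\tp$, where $\Gamma$ has $r$ columns. We call $r$ the number of \emph{dissipation channels}. Generically it is the codimension of $\MM$. If $r>m$, then for an open and dense set of systems and for every pair of end points, exactly one of the following holds.
\begin{itemize}
\item The end points can be joined through a critical point of the Hamiltonian. Then optimal trajectories have an exponential turnpike at the critical points, with fewer interior transitions than there are critical points.
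\item They cannot be joined in this way. Then every long trajectory between them spends a fixed fraction of its time at a fixed distance from $\MM$.
\end{itemize}
For these systems, a turnpike at $\MM$ is thus always an exponential turnpike at a finite set, and our controllability condition is necessary and sufficient. The end points need not be close to the turnpike. The estimates also cover nearly optimal trajectories, so minimizers need not exist. For $r\le m$, the alternative fails on an open set of systems. We also observe that controllability to and from $\MM$ is not enough for the conclusion of~\cite[Theorem~14]{Kar23}, as stated in the first arXiv version.

The exponential turnpike theorems in~\cite{TreZ15,EstGPZ22} concern costs that are regular in the control and do not apply here. We do use the known principle that quadratic strict dissipativity and a comparison with trajectories resting at an equilibrium give exponential decay, see~\cite{DamGSW14,EstGPZ22}. The main task is to show that this dissipativity holds generically, although the cost vanishes on a manifold. Locally, we use a change of variables in the spirit of Goh~\cite{Goh66}. Globally, we count equations and unknowns for jets of trajectories, as Gauthier and Kupka~\cite{GauK96} did for the observability of systems with more outputs than inputs. Here the count has to respect the pH structure and to allow for measurable controls and rapidly oscillating algebraic variables.

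Section~\ref{sec:prelim} states the problem. Section~\ref{sec:nondeg} introduces nondegenerate systems, and Section~\ref{sec:turnpike} proves the alternative for them. Section~\ref{sec:generic} shows that nondegeneracy is generic if $r>m$ and contains the main result, Theorem~\ref{thm:main}. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\lambda$ for the Lebesgue measure, $Z^\circ$ for the interior of a set $Z$, and $\#\PP$ for the cardinality of a finite set $\PP$. The derivative of $f$ at $x$ is $Df_x$. The Moore--Penrose inverse of a matrix $A$ is $A^+$. A matrix has \emph{full rank} if it is injective or surjective.

\section{Preliminaries and problem setting}\label{sec:prelim}

Let $d,m,r\ge1$, $q\ge0$ and $n=d+q$. The state $x=(z,w)$ consists of differential variables $z\in\RR^d$ and algebraic variables $w\in\RR^q$. We consider
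\begin{equation}\label{eq:ph}
E\dot x=(J(x)-R(x))\eta(x)+B(x)u,\qquad y=B(x)\tp\eta(x), \tag{pH}
\end{equation}
where
\[
E=\diag(I_d,0),\qquad \eta(x)=(\nabla\HH(z),w),\qquad J=-J\tp,\qquad R=\Gamma\Gamma\tp .
\]
The maps $J$, $\Gamma$ and $B$ on $\RR^n$ take values in $\RR^{n,n}$, $\RR^{n,r}$ and $\RR^{n,m}$. We keep $\HH$ fixed and identify a system with the triple $\theta=(J,\Gamma,B)$. For $2\le k\le\infty$, let $\Sigma^k$ be the space of triples of class $C^k$, with locally uniform convergence of the derivatives up to order $k$. All systems below belong to $\Sigma^2$.

\begin{assumption}\label{as:standing}
Throughout, $Z\subseteq\RR^d$, $W\subseteq\RR^q$ and $U\subseteq\RR^m$ are compact, with $0\in W^\circ$ and $0\in U^\circ$. The Hamiltonian $\HH\colon\RR^d\to\RR$ is of class $C^\infty$. The set $\Cr$ of its critical points in $Z$ is nonempty and contained in $Z^\circ$, and the Hessian of $\HH$ is invertible on $\Cr$.
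\end{assumption}

In particular, $\Cr$ is finite. We put $X:=Z\times W$ and denote the right-hand side of the state equation by $F(x,u)=(F_1,F_2)(x,u)\in\RR^d\times\RR^q$. Further,
\[
f:=\Gamma\tp\eta,\qquad \MM:=\{x\in\RR^n\mid f(x)=0\},\qquad \PP:=\Cr\times\{0\}\subseteq\MM .
\]
Since $\norm{f}=\norm{R^{1/2}\eta}$, the set $\MM$ is the one considered in~\cite{Kar23}.

A pair $(x,u)\in X\times U$ is \emph{consistent} if $F_2(x,u)=0$. A \emph{process} on an interval $I$ consists of a Lipschitz function $z$ and measurable functions $w,u$ such that, almost everywhere, $(x,u)$ is consistent and $\dot z=F_1(x,u)$. We do not require that the algebraic equation determines $w$. Processes can be concatenated when their values of $z$ match, and a process can rest at any $p\in\PP$ with $u=0$. The energy dissipated on $I$ is
\[
\DD(I):=\int_I\norm{f(x)}^2\dt .
\]
From $\nabla\HH\tp F_1=\eta\tp F$ on consistent pairs we obtain the energy balance
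\begin{equation}\label{eq:balance}
\int_a^b y\tp u\dt=\HH(z(b))-\HH(z(a))+\DD([a,b]).
\end{equation}
For $z^-,z^+\in Z$ and $T>0$, the optimal control problem reads
\begin{equation}\label{eq:ocp}
\text{minimize }\int_0^T y\tp u\dt\ \text{ over all processes with } z(0)=z^-,\ z(T)=z^+. \tag{OCP$_T$}
\end{equation}
By~\eqref{eq:balance}, we may minimize $\DD([0,T])$ instead. We denote the infimum of the latter by $V_T$. A feasible process is \emph{$\delta$-optimal} if $\DD([0,T])\le V_T+\delta$. Optimal processes correspond to $\delta=0$.

\begin{definition}[linked end points]
The pair $(z^-,z^+)$ is \emph{linked in time $T_0$} if some process of duration at most $T_0$ leads from $z^-$ to $z^+$ and satisfies $z(t)\in\Cr$ for some $t$. It is \emph{linked} if this holds for some $T_0$.
\end{definition}

For such a pair, resting at the critical point shows that~\eqref{eq:ocp} is feasible for all $T\ge T_0$. It also shows that, for every feasible horizon $T$,
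\begin{equation}\label{eq:value}
V_T\le T_0\max_X\norm{f}^2 .
\end{equation}

\begin{remark}\label{rem:scope}
Sufficiently smooth systems with an invertible matrix $E(x)$ and $E\tp\eta=\nabla\HH$ take the form~\eqref{eq:ph} with $q=0$ after multiplication by $E(x)^{-1}$. If $W$ and $U$ are convex and $\theta$ does not depend on $w$, then every feasible problem~\eqref{eq:ocp} has an optimal process. Indeed, $F$ and $f$ are then affine in $(w,u)$, so one can pass to the limit in a minimizing sequence, uniformly in $z$ and weakly in $(w,u)$. We use this only in the examples.
\end{remark}

\section{Lossless motions and nondegenerate systems}\label{sec:nondeg}

This section describes processes that dissipate little energy, first globally and then near $\PP$. Its main result is Lemma~\ref{lem:storage}, which constructs a local storage function.

We begin with the possible limits of such processes. A convex hull is needed because $w$ and $u$ may oscillate.

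\begin{definition}[lossless motion]
For $z\in Z$ let
\[
\GG(z):=\conv\{F_1(x,u)\mid x=(z,w),\ (x,u)\text{ is consistent},\ f(x)=0\}.
\]
A \emph{lossless motion} is a Lipschitz function $z\colon\RR\to Z$ with $\dot z\in\GG(z)$ almost everywhere. The set of all values of lossless motions is denoted by $\LL$.
\end{definition}

The set $\GG(z)$ is compact and convex, and it may be empty. Note that $\Cr\subseteq\LL$.

\begin{lemma}\label{lem:compact}
Let $\theta\in\Sigma^2$ and $\rho>0$.
\begin{enumerate}[(i)]
\item There are $\tau_0,\kappa>0$ such that every process on $[t-\tau_0,t+\tau_0]$ that dissipates at most $\kappa$ satisfies $\dist(z(t),\LL)<\rho$.
\item For every process on a compact interval $I$, the set $\{t\in I\mid\dist(z(t),\LL)\ge\rho\}$ is covered by at most $2+\DD(I)/\kappa$ intervals of length $4\tau_0$.
\item The lossless motions of all systems sufficiently close to $\theta$ stay at distance less than $\rho$ from the set $\LL$ of $\theta$.
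\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) or (iii) fails. After shifting time, we find functions $z_i$ with $\dist(z_i(0),\LL)\ge\rho$. In the first case they belong to processes on $[-i,i]$ whose dissipated energy tends to zero. In the second case they are lossless motions of systems $\theta_i\to\theta$. They are uniformly Lipschitz, so a subsequence converges locally uniformly to some $z\colon\RR\to Z$. We show that $z$ is a lossless motion of $\theta$, which is a contradiction.

For $a\in\RR^d$ and $j\in\mathbb N$ put
\[
h_j(z,a):=\max_{w\in W,\,u\in U}\Big(a\tp F_1(x,u)-j\norm{F_2(x,u)}^2-j\norm{f(x)}^2\Big).
\]
This function is continuous. By compactness, it decreases to $\max_{v\in\GG(z)}a\tp v$ as $j\to\infty$, where $\max\emptyset=-\infty$. Fix $a$ and $j$. In both cases we have $a\tp\dot z_i\le h_j(z_i,a)+e_i$ with $e_i\to0$ in $L^1_{\mathrm{loc}}$. We integrate over an arbitrary bounded interval and let $i\to\infty$. This gives $a\tp\dot z\le h_j(z,a)$ almost everywhere. Taking all $j$ and all $a\in\mathbb Q^d$ yields $\dot z\in\GG(z)$ almost everywhere.

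For (ii), two intervals cover the times within $\tau_0$ of the ends of $I$. Among the remaining times in the set, choose a maximal subset with mutual distances at least $2\tau_0$. By (i), it has at most $\DD(I)/\kappa$ elements. The intervals of length $4\tau_0$ centered at these elements cover the rest.
\end{proof}

Together with~\eqref{eq:value}, part (ii) shows that for linked end points $z$ always has a measure turnpike at $\LL$. Exponential estimates require more. For $p=(c,0)\in\PP$ let
\[
Q_p:=\diag(\nabla^2\HH(c),I_q),\quad A_p:=(J(p)-R(p))Q_p,\quad B_p:=B(p),\quad C_p:=\Gamma(p)\tp Q_p .
\]
Since $\eta(p)=0$, we have $DF_{(p,0)}=[A_p,B_p]$ and $Df_p=C_p$. We write $A_{p,22}$ for the lower right $q\times q$ block of $A_p$, and $B_{p,2}$ for the last $q$ rows of $B_p$.

\begin{definition}[nondegenerate system]\label{def:nondeg}
A system is \emph{nondegenerate} if the following conditions hold, the first four for every $p=(c,0)\in\PP$.
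\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} $\rank[A_{p,22},B_{p,2}]=q$, and $\rank[sE-A_p,B_p]=n$ for all $s\in\CC$.
\item\label{N2} $B_p$ is injective, $B_{p,2}$ has full rank, and $x=0$ is the only vector with
\[
C_px=0,\qquad Ex\in\ran B_p,\qquad A_px\in\ran[E,B_p].
\]
\item\label{N3} If $s\in\mathrm i\RR$ and $x\in\CC^n$ satisfy $C_px=0$ and $(sE-A_p)x\in B_p\CC^m$, then $x=0$.
\item\label{N4} If $((c,w),u)$ is consistent and $f(c,w)=0$, then $w=0$.
\item\label{N5} $\LL=\Cr$.
\end{enumerate}
\end{definition}

For $q=0$, condition~\ref{N4} is void, and \ref{N1}--\ref{N3} say that $(A_p,B_p)$ is controllable, that $C_pB_p$ is injective, and that $(A_p,B_p,C_p)$ has no imaginary invariant zero. The first condition has the usual consequence.

\begin{lemma}\label{lem:steer}
Under~\ref{N1} there are $\rho_0,\gamma>0$ with the following property. If $c\in\Cr$ and $\norm{z_0-c}\le\rho_0$, then there are processes of duration one from $z_0$ to $c$ and from $c$ to $z_0$, each dissipating at most $\gamma\norm{z_0-c}^2$.
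\end{lemma}

\begin{proof}
By the first rank condition and the implicit function theorem, we can solve $F_2=0$ near $(p,0)$ for $q$ of the variables $(w,u)$. Call the other $m$ variables $v$. This gives an ordinary control system $\dot z=g(z,v)$ of class $C^2$ with $g(c,0)=0$. Let $(A',B')$ be its linearization. The second block row of $[sE-A_p,-B_p]$ is surjective, and on its kernel the first block row is represented by $[sI-A',-B']$. Hence the second rank condition is equivalent to the controllability of $(A',B')$.

There is thus a $d$-dimensional space of bounded controls $v$ on $[0,1]$ on which the derivative of the end point map is invertible. By the implicit function theorem, any $z_0$ near $c$ can be steered to any $z_1$ near $c$ with $\norm{v}_\infty=O(\norm{z_0-c}+\norm{z_1-c})$. The same bound holds for $x-p$, $u$ and $f(x)$. The constraints are satisfied because $(p,0)$ is an interior point of $X\times U$.
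\end{proof}

The next lemma does not follow from linearization alone. The control is not penalized and need not be small, so the term $(B(x)-B_p)u$ has the same order as the linear terms. We remove it by a quadratic change of variables.

\begin{lemma}[local storage function]\label{lem:storage}
Let $\theta$ satisfy \ref{N2}--\ref{N4}, and let $p=(c,0)\in\PP$. There are $\rho,\beta>0$ and a neighborhood of $\theta$ in $\Sigma^2$ such that every system in this neighborhood has a polynomial $S\colon\RR^d\to\RR$ with
\begin{equation}\label{eq:storage}
|S(z)|\le\beta\norm{z-c}^2,\qquad \nabla S(z)\tp F_1(x,u)\le\beta\norm{f(x)}^2-\norm{x-p}^2 .
\end{equation}
The first inequality holds for $\norm{z-c}\le\rho$, and the second for all consistent pairs with $\norm{z-c}\le\rho$.
\end{lemma}

\begin{proof}
Translate $p$ to the origin, and consider $\theta$ itself first. For a function $\varphi$ of $z$ we write $\dot\varphi:=D\varphi_zF_1(x,u)$. The estimates below are uniform over consistent pairs with $x$ near zero. Put $e:=\norm{f(x)}+\norm{x}^2$. With the bilinear map $\mathcal N(x,u):=(DB_0\,x)u$ we have
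\[
F(x,u)=A_px+B_pu+\mathcal N(x,u)+O(\norm x^2),\qquad C_px=O(e).
\]

\emph{Step 1: recovering $x$.}
Let $L$ and $\Pi$ be the orthogonal projectors with kernels $\ran B_p$ and $\ran[E,B_p]$. We claim that $\Pi A_px=O(\norm x^2)$. If $B_{p,2}$ is surjective, then $\Pi=0$. If it is injective, then $F_2=0$ gives $u=O(\norm x)$, and the claim follows from $\Pi F=0$.

By~\ref{N2}, the matrix with block rows $LE$, $C_p$ and $\Pi A_p$ is injective. Let $M$ be the first block of its Moore--Penrose inverse. Then
\begin{equation}\label{eq:recover}
x=M\xi+O(e),\qquad\text{where }\xi:=LEx .
\end{equation}

\emph{Step 2: removing the control.}
Put $v:=B_p^+Ex$ and $\zeta:=\xi-L\mathcal N(M\xi,v)$. These are polynomials in $z$, and $\zeta=\xi+O(\norm z^2)$. Consistency gives $\dot\xi=LF$ and $\dot v=B_p^+F$, that is,
\[
\dot\xi=LA_px+L\mathcal N(x,u)+O(\norm x^2)=O(\norm x),\qquad \dot v=u+O(\norm x).
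\]
By~\eqref{eq:recover},
\[
\dot\zeta=LA_px+L\mathcal N(x-M\xi,u)+O(\norm x^2)=LA_px+O(e).
\]
As also $x=M\zeta+O(e)$, we arrive at
\[
\dot\zeta=\hat A\zeta+O(e),\quad \hat C\zeta=O(e),\qquad\text{where }\hat A:=LA_pM,\quad \hat C:=\begin{bmatrix}I-LEM\\ C_pM\end{bmatrix}.
\]

\emph{Step 3: a quadratic form.}
Suppose that $\hat A\zeta_0=s\zeta_0$ and $\hat C\zeta_0=0$ with $s\in\mathrm i\RR$. Then $x_0:=M\zeta_0$ satisfies $LEx_0=\zeta_0$, $L(sE-A_p)x_0=0$ and $C_px_0=0$. By~\ref{N3}, $x_0=0$ and so $\zeta_0=0$. Thus no unobservable eigenvalue is imaginary, and pole placement gives a matrix $G$ such that $\bar A:=\hat A+G\hat C$ has no imaginary eigenvalue. Solving Lyapunov equations on the stable and the unstable subspace, we find a symmetric, possibly indefinite matrix $P$ with $\bar A\tp P+P\bar A\prec-2I$. Since $\dot\zeta=\bar A\zeta+O(e)$,
\[
2\zeta\tp P\dot\zeta\le-\norm\zeta^2+O(e^2).
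\]
We have $\norm x^2=O(\norm\zeta^2+e^2)$ and $e^2\le2\norm{f}^2+2\norm x^4$. Hence a positive multiple $S$ of $\zeta\tp P\zeta$ satisfies~\eqref{eq:storage} for $\norm x\le\rho'$, with suitable $\rho',\beta>0$.

\emph{Step 4: large $w$ and nearby systems.}
By~\ref{N4} and compactness, there is $\rho\in(0,\rho')$ such that $\norm{F_2}+\norm f$ has a positive lower bound on $\{(x,u)\in X\times U\mid\norm z\le\rho,\ \norm x\ge\rho'\}$. After increasing $\beta$, inequality~\eqref{eq:storage} therefore holds for the consistent pairs in this set as well.

This lower bound persists under small perturbations of $\theta$. The matrices $B_p$ and $[E,B_p]$ and the block matrix of Step~1 have locally constant rank. So $L$, $\Pi$, $B_p^+$ and the left inverse of Step~1 depend continuously on $\theta$, and we may keep $G$ and $P$. All remainders are controlled by the $C^2$ norm of the system near $p$. The constants can thus be chosen uniformly in a neighborhood of $\theta$.
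\end{proof}

\section{Dissipativity and exponential turnpikes}\label{sec:turnpike}

In this section the system is nondegenerate. We first prove dissipativity with respect to $\PP$ and then derive the turnpike alternative.

Fix $\rho_0,\gamma$ as in Lemma~\ref{lem:steer}, and fix $\rho,\beta$ as in Lemma~\ref{lem:storage} for all $p\in\PP$ at once. We decrease $\rho$ so that $\rho\le\rho_0$ and the closed balls of radius $\rho$ around the points of $\Cr$ are disjoint. Let $\tau_0,\kappa$ be given by Lemma~\ref{lem:compact} for this $\rho$. If a process satisfies $\norm{z-c}\le\rho$ on $[a,b]$, then integration of~\eqref{eq:storage} gives
\begin{equation}\label{eq:local}
\int_a^b\norm{x-p}^2\dt\le\beta\Big(\norm{z(a)-c}^2+\norm{z(b)-c}^2+\DD([a,b])\Big).
\end{equation}

\begin{theorem}[dissipativity with respect to $\PP$]\label{thm:dissip}
For a nondegenerate system there is $K_0>0$ such that every process on a compact interval $[a,b]$ satisfies
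\begin{equation}\label{eq:global}
\int_a^b\dist(x,\PP)^2\dt\le K_0\big(1+\DD([a,b])\big).
\end{equation}
Moreover, there is a function $\mathcal S\colon Z\to\RR$ with $\HH\le\mathcal S\le\HH+1$ such that every such process satisfies
\[
\mathcal S(z(b))-\mathcal S(z(a))\le\int_a^b y\tp u-K_0^{-1}\dist(x,\PP)^2\dt .
\]
\end{theorem}

\begin{proof}
Write $\DD=\DD([a,b])$. By~\ref{N5} and Lemma~\ref{lem:compact}(ii), we have $\dist(z,\Cr)<\rho$ outside at most $2+\DD/\kappa$ intervals of length $4\tau_0$. Each of them contributes at most $4\tau_0\operatorname{diam}(X)^2$ to the integral. Their complement has at most $3+\DD/\kappa$ components. On each component $z$ stays within $\rho$ of a single point of $\Cr$, so~\eqref{eq:local} applies. Summation gives~\eqref{eq:global}.

For the second claim we use the available storage of Willems~\cite{Wil72}. Let $S_0(z)$ be the supremum of $\int K_0^{-1}\dist(x,\PP)^2-\norm{f(x)}^2\dt$ over all processes of finite duration starting at $z$, including duration zero. By~\eqref{eq:global}, $0\le S_0\le1$. Concatenation gives
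\[
S_0(z(b))-S_0(z(a))\le\int_a^b\norm{f(x)}^2-K_0^{-1}\dist(x,\PP)^2\dt .
\]
By~\eqref{eq:balance}, the function $\mathcal S:=\HH+S_0$ has the required properties.
\end{proof}

In comparison with~\cite[Theorem~12]{Kar23}, the inequality holds along all processes, and $\MM$ is replaced by the finite set $\PP$. A process can rest at the points of $\PP$ at no cost, and this leads to exponential decay.

\begin{theorem}[turnpike alternative]\label{thm:turnpike}
For a nondegenerate system there are constants $\mu,\delta_0,\varepsilon_0,k_1,k_2>0$ such that the following holds.
\begin{enumerate}[(a)]
\item For every $T_0>0$ there is $K>0$ with the following property. Let $(z^-,z^+)$ be linked in time $T_0$, let $T>0$ and $0\le\delta\le\delta_0$. For every $\delta$-optimal process of~\eqref{eq:ocp} there is a set $\TT\subseteq[0,T]$, consisting of $0$, $T$ and at most $\#\PP-1$ further points, such that
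\begin{align}
\int_{\{t\in[0,T]\,\mid\,\dist(t,\TT)\ge\tau\}}\dist(x,\PP)^2\dt&\le K(\mathrm e^{-\mu\tau}+\delta),\label{eq:exp}\\
\dist(z(t),\Cr)^3&\le K(\mathrm e^{-\mu\dist(t,\TT)}+\delta),\label{eq:point}\\
\lambda\big(\{t\in[0,T]\mid\dist(x(t),\PP)>\varepsilon\}\big)&\le K\big(1+\log(1/\varepsilon)+\delta\varepsilon^{-2}\big)\label{eq:measure}
\end{align}
for all $\tau\ge0$, $t\in[0,T]$ and $\varepsilon\in(0,1)$.
\item If $(z^-,z^+)$ is not linked, then every feasible process of~\eqref{eq:ocp} satisfies
\[
\lambda\big(\{t\in[0,T]\mid\dist(x(t),\MM)>\varepsilon_0\}\big)\ge k_1T-k_2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\rho_1\in(0,\rho)$ and $\delta_0>0$ with $4\gamma\rho_1^2+\delta_0\le\kappa$, and put $\mu:=1/(\beta(1+\gamma))$. Consider a process as in (a). By~\eqref{eq:value} and~\eqref{eq:global},
\begin{equation}\label{eq:K1}
\int_0^T\dist(x,\PP)^2\dt\le K_1:=K_0\Big(1+\delta_0+T_0\max_X\norm f^2\Big).
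\end{equation}
Suppose that $b-a\ge2$ and that $z(a)$ and $z(b)$ lie within $\rho_0$ of the same $c\in\Cr$. On $[a,b]$ we may replace the process by one that moves to $c$, rests there and moves to $z(b)$. Lemma~\ref{lem:steer} and $\delta$-optimality give
\begin{equation}\label{eq:compare}
\DD([a,b])\le\gamma\big(\norm{z(a)-c}^2+\norm{z(b)-c}^2\big)+\delta .
\end{equation}

\emph{Step 1: each critical point has at most one long visit.}
For $c\in\Cr$ let $I_c$ be the convex hull of $\{t\mid\norm{z(t)-c}\le\rho_1\}$. Call $I_c$ \emph{long} if its length is at least two. Restrict the process to a long interval $I_c$, and extend it to $\RR$ by the connections of Lemma~\ref{lem:steer} at both ends and by resting at $c$. By~\eqref{eq:compare}, the extension dissipates at most $4\gamma\rho_1^2+\delta\le\kappa$. Lemma~\ref{lem:compact}(i) shows that it satisfies $\dist(z,\Cr)<\rho$ at all times. By continuity, $\norm{z-c}<\rho$ on $I_c$. In particular, the long intervals are disjoint.

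Outside all intervals $I_c$ we have $\dist(x,\PP)>\rho_1$. By~\eqref{eq:K1}, the complement of the long intervals has measure at most $\Lambda:=K_1/\rho_1^2+2\,\#\PP$. Let $\TT$ consist of $0$, $T$ and one point from each gap between consecutive long intervals. If $\dist(t,\TT)\ge\tau>\Lambda$, then $t$ lies in a long interval, at distance at least $\tau-\Lambda$ from its ends.

\emph{Step 2: decay during a long visit.}
Let $I_c=[a,b]$ be long, and put $g(\tau):=\int_{a+\tau}^{b-\tau}\norm{x-p}^2\dt$ for $0\le\tau\le(b-a)/2$. For almost all $\tau\le(b-a)/2-1$, inequalities~\eqref{eq:local} and~\eqref{eq:compare} give
\[
g(\tau)\le\beta(1+\gamma)\big(\norm{z(a+\tau)-c}^2+\norm{z(b-\tau)-c}^2\big)+\beta\delta\le-\mu^{-1}g'(\tau)+\beta\delta .
\]
Since $g(0)\le K_1$ and $g$ is nonincreasing, it follows that $g(\tau)\le K_1\mathrm e^{-\mu(\tau-1)}+\beta\delta$ on the whole domain of $g$. Summing over the long intervals proves~\eqref{eq:exp} for $\tau>\Lambda$. For $\tau\le\Lambda$ it follows from~\eqref{eq:K1}.

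\emph{Step 3: the other two estimates.}
Let $K_2\ge\operatorname{diam}(Z)$ be an upper bound for $\norm{F_1}$ on $X\times U$. The function $\varphi:=\dist(z(\cdot),\Cr)$ is $K_2$-Lipschitz and bounded by $K_2$. If $\dist(t,\TT)\ge1$, then $\varphi\ge\varphi(t)/2$ on a subinterval of $[t-1,t+1]$ of length $\varphi(t)/K_2$. Hence $\varphi(t)^3\le4K_2\int_{t-1}^{t+1}\varphi^2$, and~\eqref{eq:point} follows from~\eqref{eq:exp} with a larger $K$. For $\dist(t,\TT)<1$ it follows from boundedness.

By~\eqref{eq:exp} and Chebyshev's inequality, the measure in~\eqref{eq:measure} is at most $2\tau\,\#\TT+K\varepsilon^{-2}(\mathrm e^{-\mu\tau}+\delta)$ for every $\tau\ge0$. The choice $\tau=2\mu^{-1}\log(1/\varepsilon)$ completes the proof of (a).

\emph{Step 4: proof of (b).}
If a feasible process came within $\rho_0$ of some $c\in\Cr$, then inserting a detour to $c$ and back would link the end points. Hence $\dist(x,\PP)>\rho_0$ throughout, and~\eqref{eq:global} gives $\DD([0,T])\ge\rho_0^2T/K_0-1$. By uniform continuity, there is $\varepsilon_0>0$ such that $\norm f^2\le\rho_0^2/(2K_0)$ at all points of $X$ within $\varepsilon_0$ of $\MM$. Therefore
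\[
\max_X\norm f^2\cdot\lambda\big(\{t\mid\dist(x(t),\MM)>\varepsilon_0\}\big)\ge\frac{\rho_0^2}{2K_0}\,T-1 . \qedhere
\]
\end{proof}

For optimal processes, interior points of $\TT$ are needed only when several critical points are equally cheap to visit. For fixed linked end points, let $h(c)\in[0,\infty]$ be the infimum of the dissipated energy over all processes, of any duration, that lead from $z^-$ to $z^+$ through $c\in\Cr$.

\begin{corollary}[a single turnpike]\label{cor:single}
Let the system be nondegenerate, let $(z^-,z^+)$ be linked, and suppose that $h$ has a unique minimizer $c^*$. Then there is $K>0$ such that all optimal processes of~\eqref{eq:ocp} satisfy
\[
\norm{z(t)-c^*}\le K\big(\mathrm e^{-\mu t/3}+\mathrm e^{-\mu(T-t)/3}\big)\qquad\text{for all }T>0,\ t\in[0,T].
\]
\end{corollary}

\begin{proof}
Resting at $c^*$ shows that $\limsup_{T\to\infty}V_T\le h(c^*)$. Suppose that, for some $c\ne c^*$, the length of $I_c$ tends to infinity along a sequence of optimal processes. By~\eqref{eq:K1} and Step~1, $\min_{I_c}\norm{z-c}\to0$. Inserting a detour to $c$ gives $h(c)\le h(c^*)$, a contradiction. So these lengths are bounded. After increasing $\Lambda$, we may treat $I_{c^*}$ as the only long interval. Steps 1--3 then give~\eqref{eq:point} with $\TT=\{0,T\}$ and with $\{c^*\}$ in place of $\Cr$.
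\end{proof}

\section{Application to generic port-Hamiltonian systems}\label{sec:generic}

We now show that Theorem~\ref{thm:turnpike} applies to most systems with $r>m$. We start with openness.

\begin{proposition}\label{prop:open}
The nondegenerate systems form an open subset of $\Sigma^2$.
\end{proposition}

\begin{proof}
Let $\theta$ be nondegenerate. Condition~\ref{N1} persists under perturbation, since the controllable pair $(A',B')$ in the proof of Lemma~\ref{lem:steer} depends continuously on $\theta$. Condition~\ref{N2} persists by Step~4 in the proof of Lemma~\ref{lem:storage}.

Suppose that~\ref{N3} fails for systems $\theta_i\to\theta$, with numbers $s_i\in\mathrm i\RR$ and unit vectors $x_i\to x$. For the matrices belonging to $\theta_i$ we then have $C_px_i=0$, $\Pi A_px_i=0$ and $L(s_iE-A_p)x_i=0$. If $(s_i)$ has a bounded subsequence, the limit contradicts~\ref{N3} for $\theta$. Otherwise $LEx=0$, which contradicts~\ref{N2}.

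For nearby systems, \eqref{eq:storage} at $z=c$ gives $\norm w^2\le\beta\norm{f(c,w)}^2$ on consistent pairs, because $\nabla S(c)=0$. This proves~\ref{N4}.

Finally, by Lemma~\ref{lem:compact}(iii), every lossless motion $z$ of a nearby system stays within $\rho$ of a single $c\in\Cr$. Taking convex combinations in~\eqref{eq:storage} gives $\frac{\mathrm d}{\mathrm dt}S(z)\le-\norm{z-c}^2$. As $S(z)$ is bounded, $z-c$ is square integrable on $\RR$. Being Lipschitz, it tends to zero as $t\to\pm\infty$, and so does $S(z)$. Hence $\int_\RR\norm{z-c}^2\dt\le0$, which proves~\ref{N5}.
\end{proof}

For density, we want to differentiate the equation $f(x)=0$ repeatedly along a lossless motion. However, $w$ and $u$ are only measurable. The next lemma replaces them by smooth curves. It rests on the fact that the derivative of a Lipschitz function vanishes almost everywhere on its zero set, which is used in a similar way for singular trajectories in~\cite{ChiJT08}. The idea of extending $\mathrm d/\mathrm dt$ algebraically to measurable functions is known from~\cite{BerCS06}.

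\begin{lemma}[smooth approximate solutions]\label{lem:jet}
Let $\Psi(z,v)$ and $\Phi(z,v)$ be vectors of polynomials in $v$ with coefficients in $C^\infty(\RR^d)$. Let $z$ be Lipschitz on a compact interval $I$, and let $v$ be measurable on a set $I_0\subseteq I$ of positive measure. Assume that
\[
\dot z=\Psi(z,v),\qquad \Phi(z,v)=0\qquad\text{on }I_0 .
\]
Then for every $N\ge1$ there are $t\in I_0$ and smooth curves $\hat z(\sigma),\hat v(\sigma)$, defined near $\sigma=0$, with
\[
(\hat z(0),\hat v(0))=(z(t),v(t)),\qquad \hat z'=\Psi(\hat z,\hat v),\qquad \Phi(\hat z,\hat v)=O(\sigma^N).
\]
\end{lemma}

\begin{proof}
Let $\mathfrak m$ be a maximal ideal in the algebra of real measurable functions on $I_0$ modulo null functions. The quotient $\KK$ is a field containing $\RR$. We write $[g]$ for the class of $g$ in $\KK$.

If $g$ is Lipschitz on $I$, then $\dot g=0$ almost everywhere on $\{g=0\}$, so $\dot g$ is a measurable multiple of $g$. Thus $[g]=0$ implies $[\dot g]=0$. Consequently $\partial[g]:=[\dot g]$ is a well-defined $\KK$-valued derivation on the subring of classes of Lipschitz functions. In characteristic zero, such a derivation extends to all of $\KK$: first to the field of fractions, then arbitrarily to a transcendence basis, and then uniquely to the algebraic extension~\cite[Chapter~VIII, \S5]{Lan02}. Choose measurable representatives $v^{(j)}$ of $\partial^j[v]$, with $v^{(0)}=v$.

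Let $\mathcal A$ be the ring of polynomials in vector variables $\mathsf v_0,\mathsf v_1,\dots$ with coefficients in $C^\infty(\RR^d)$. Define a derivation $\mathsf d$ on $\mathcal A$ by $\mathsf d\varphi:=\nabla\varphi\tp\Psi(\cdot,\mathsf v_0)$ for $\varphi\in C^\infty(\RR^d)$ and by $\mathsf d\mathsf v_j:=\mathsf v_{j+1}$. Substituting $z$ and the functions $v^{(j)}$ defines a ring homomorphism $\ev\colon\mathcal A\to\KK$. The identity $\ev\circ\,\mathsf d=\partial\circ\ev$ holds on $C^\infty(\RR^d)$ by the chain rule, and on the variables $\mathsf v_j$ by construction. Hence it holds on $\mathcal A$.

Since $\ev\Phi=0$, we obtain $\ev(\mathsf d^j\Phi)=0$ for all $j$. The measurable function
\[
\sum_{j<N}\norm{(\mathsf d^j\Phi)(z,v^{(0)},\dots,v^{(j)})}^2
\]
therefore belongs to $\mathfrak m$. It is not invertible, so it vanishes on a set of positive measure. Take $t$ in this set, put $\hat v(\sigma):=\sum_{j<N}v^{(j)}(t)\sigma^j/j!$, and solve $\hat z'=\Psi(\hat z,\hat v)$ with $\hat z(0)=z(t)$. For $j<N$, the $j$th derivative of $\Phi(\hat z,\hat v)$ at zero is the value of $\mathsf d^j\Phi$ at $t$, which vanishes.
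\end{proof}

Let $\Theta_\nu\subseteq\Sigma^\infty$ be the finite-dimensional space of triples whose entries are polynomials of degree at most $\nu$.

\begin{proposition}\label{prop:dense}
If $m<r\le n$ and $\nu\ge2d$, then almost every $\theta\in\Theta_\nu$ is nondegenerate.
\end{proposition}

\begin{proof}
\emph{Step 1: conditions \ref{N1}--\ref{N3}.}
Fix $p\in\PP$. Evaluation at $p$ is linear and surjective. It therefore suffices to treat almost all matrix triples $(J,\Gamma,B)$, and we omit the index $p$. The exceptional sets are semialgebraic, so Fubini's theorem applies. We also use that the real points of a complex constructible set of positive codimension form a null set.

For almost all $(J,B)$, the matrix $B$ is injective, $B_2$ has full rank, and $\dim\ker J_{22}\le1$. If $(J_{22}-R_{22})\tp a=0$ for a real vector $a$, then $a\tp R_{22}a=0$, so $R_{22}a=0$ and $J_{22}a=0$. Thus $\rank A_{22}\ge q-1$, and $\rank[A_{22},B_2]=q$ for almost all $B_2$.

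Now fix any real symmetric matrix $R$. If $[sE-(J-R)Q,B]$ has rank less than $n$, there is $a\in\CC^n\setminus\{0\}$ with
\[
a\tp J=a\tp(sEQ^{-1}+R),\qquad a\tp B=0 .
\]
Skew-symmetry implies $a\tp(sEQ^{-1}+R)a=0$. Since $EQ^{-1}$ is symmetric and nonzero, this confines $(s,[a])$ to a subvariety of $\CC\times\mathbb P^{n-1}$ of dimension $n-1$. For each such point, the display imposes $n-1+m$ independent affine conditions on complex pairs $(J,B)$. The exceptional pairs thus have codimension at least $m$. With $R=\Gamma\Gamma\tp$, this proves~\ref{N1} almost everywhere.

In~\ref{N2} and~\ref{N3} we may replace $A$ by $JQ$, because the two agree on $\ker C$. Consider the space $\{x\mid Ex\in\ran B,\ JQx\in\ran[E,B]\}$, which does not depend on $\Gamma$. If $q\le m$, its elements satisfy $Ex\in B\ker B_2$, so its dimension is at most $(m-q)+q=m$. If $q>m$, they satisfy $z=0$ and $J_{22}w\in\ran B_2$, so its dimension is at most $m+1$. In both cases the dimension is at most $r$. Hence $C=\Gamma\tp Q$ is injective on this space for almost all $\Gamma$, which is~\ref{N2}.

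By the rank statement above with $R=0$, for almost all $(J,B)$ every space $\{x\in\CC^n\mid(sE-JQ)x\in B\CC^m\}$ with $s\in\CC$ has dimension at most $m$. The corresponding pairs $(s,[x])$ form a variety of dimension at most $m$. For each of them, $\Gamma\tp Qx=0$ imposes $r>m$ independent conditions on $\Gamma$. This proves~\ref{N3} for almost all $\Gamma$.

\emph{Step 2: a counting principle.}
Let $O\subseteq\RR^a$ be open and let $\Xi\colon O\times\Theta_\nu\to\RR^b$ be smooth. If $D\Xi$ has rank greater than $a$ at every zero, then $\Xi(\cdot,\theta)$ has no zero for almost every $\theta$. Indeed, the zero set is covered by countably many submanifolds of dimension $\dim\Theta_\nu-1$, and their projections to $\Theta_\nu$ are null sets.

We apply this to equations built from $f$ and $F^0(x,u):=J(x)\eta(x)+B(x)u$. Note that $F^0=F$ wherever $f=0$. At a point with $\eta(x)\ne0$, the following independent variations are available.
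\begin{itemize}
\item Varying $\Gamma(x)$ changes $f(x)$ by an arbitrary vector and does not affect $F^0$.
\item Varying $J(x)$ changes $F^0(x,u)$ by an arbitrary vector in $\eta(x)^\perp$. If $\nabla\HH(z)\ne0$, it thus changes the second block $F^0_2$ arbitrarily.
\item If $u\ne0$, varying $B(x)$ changes $F^0(x,u)$ by an arbitrary vector.
\end{itemize}

\emph{Step 3: condition~\ref{N4}.}
Fix $z=c\in\Cr$ and consider the equations $F_2^0=0$ and $f=0$ for $w\ne0$. For $u\ne0$ there are $q+m$ unknowns, and the rank is $q+r$. For $u=0$ there are $q$ unknowns, and the rank is at least $q-1+r$. Since $r>m\ge1$, Step~2 applies in both cases.

\emph{Step 4: constant lossless motions.}
By Carath\'eodory's theorem, each element of $\GG(z)$ has the form
\begin{equation}\label{eq:atoms}
\Psi=\sum_{i=1}^{\ell}\alpha_iF_1^0(x_i,u_i),\qquad\text{where }x_i=(z,w_i),\quad F_2^0(x_i,u_i)=0,\quad f(x_i)=0,
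\end{equation}
with $\ell\le d+1$, $\alpha_i>0$ and $\sum_i\alpha_i=1$. From now on we allow arbitrary $u_i\in\RR^m$. Since $F^0$ is affine in $u$, we can merge terms with the same $w_i$. So we may assume that the $w_i$ are distinct. In particular, $\ell=1$ if $q=0$. We collect the $w_i$, the $u_i$ and $\alpha_1,\dots,\alpha_{\ell-1}$ in a vector $v$ of dimension
\[
n_v=\ell(q+m)+\ell-1 .
\]
Besides the formula for $\Psi$, \eqref{eq:atoms} contains $\ell(q+r)$ equations, which we write as $\Phi(z,v)=0$. The hypothesis $r>m$ gives
\begin{equation}\label{eq:surplus}
\ell(q+r)-n_v=\ell(r-m-1)+1\ge1 .
\end{equation}
There are polynomials $\chi_i(w)$ of degree at most $\ell-1\le d$ with $\chi_i(w_{i'})=1$ for $i'=i$ and $\chi_i(w_{i'})=0$ otherwise. With them we can vary $\theta$ independently at the points $x_i$.

A constant lossless motion outside $\Cr$ yields a solution of $\Psi=0$, $\Phi=0$ with $\nabla\HH(z)\ne0$. Suppose first that some $u_i\ne0$. Varying $J$ and $\Gamma$ changes $\Phi$ arbitrarily, and varying the first $d$ rows of $B(x_i)$ changes $\Psi$ arbitrarily without changing $\Phi$. The rank is $d+\ell(q+r)$, which exceeds the number $d+n_v$ of unknowns.

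If all $u_i$ vanish, there are only $d+\ell q+\ell-1$ unknowns. Varying $J(x_1)$ changes $\Psi$ by any vector in $\nabla\HH(z)^\perp$ without changing $\Phi$. So the rank is at least $d-1+\ell(q+r)$, which exceeds the number of unknowns by $\ell(r-1)\ge1$. By Step~2, almost no system has a constant lossless motion outside $\Cr$.

\emph{Step 5: nonconstant lossless motions.}
Let $z$ be a nonconstant lossless motion of $\theta\in\Theta_\nu$. Since $\Cr$ is finite, $\dot z=0$ almost everywhere on $\{t\mid z(t)\in\Cr\}$. Hence $\dot z\ne0$ and $\nabla\HH(z)\ne0$ on a bounded set $I_0$ of positive measure. By Filippov's selection lemma~\cite{Fil62}, the Carath\'eodory representation of $\dot z(t)\in\GG(z(t))$ can be chosen measurably. After shrinking $I_0$, the set of positive weights and the pattern of coincidences among the $w_i$ do not depend on $t$. Merging terms, we obtain a fixed $\ell$ and a measurable $v$ with $\dot z=\Psi(z,v)$ and $\Phi(z,v)=0$ on $I_0$.

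The maps $\Psi$ and $\Phi$ are smooth in $z$ and polynomial in $v$. Lemma~\ref{lem:jet} with $N=d+1$ gives smooth curves with
\begin{equation}\label{eq:jets}
\hat z'-\Psi(\hat z,\hat v)=O(\sigma^N),\qquad \Phi(\hat z,\hat v)=O(\sigma^N).
\end{equation}
They satisfy the open conditions that $\hat z'(0)\ne0$, that $\nabla\HH(\hat z(0))\ne0$, and that the $\hat w_i(0)$ are distinct. We regard~\eqref{eq:jets} as a system of equations for the Taylor coefficients of $\hat z$ of orders $0,\dots,N$ and of $\hat v$ of orders $0,\dots,N-1$. There are $a=d+N(d+n_v)$ unknowns and $b=N(d+\ell(q+r))$ equations. By~\eqref{eq:surplus}, $b-a\ge N-d=1$.

It remains to show that the rank is $b$. Choose a linear form $\pi$ with $\pi(\hat z'(0))=1$, and choose the polynomials $\chi_i$ for the points $\hat w_i(0)$. For $0\le j<N$, the polynomial
\[
\chi_i(w)\,\pi\big(z-\hat z(0)\big)^j
\]
has degree at most $2d\le\nu$. Along the curve $(\hat z,\hat w_{i'})$ it equals $\sigma^j+O(\sigma^{j+1})$ if $i'=i$, and $O(\sigma^{j+1})$ otherwise. We vary $J$ and $\Gamma$ by constant matrices times these polynomials. This leaves all equations of order less than $j$ in~\eqref{eq:jets} unchanged, and it changes the coefficient of order $j$ of $\Phi$ arbitrarily. Varying the Taylor coefficient of $\hat z$ of order $j+1$ changes the coefficient of order $j$ of $\hat z'-\Psi$ arbitrarily, and it affects no other equation of order at most $j$. On these variations the derivative is block triangular with surjective diagonal blocks, so it has rank $b$.

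By Step~2, applied for $\ell=1,\dots,d+1$, almost no system has a nonconstant lossless motion. Together with Step~4, this proves~\ref{N5} for almost every $\theta$.
\end{proof}

We can now state the main result.

\begin{theorem}[generic exponential turnpike]\label{thm:main}
Let Assumption~\ref{as:standing} hold, and let $1\le m<r\le n$ and $2\le k\le\infty$. There is an open and dense subset of $\Sigma^k$, containing almost every element of $\Theta_\nu$ for each $\nu\ge2d$, on which the conclusions of Theorems~\ref{thm:dissip} and~\ref{thm:turnpike} and of Corollary~\ref{cor:single} hold. For every system in this set and all $z^-,z^+\in Z$, the following are equivalent.
\begin{enumerate}[(i)]
\item There are feasible processes of~\eqref{eq:ocp} with horizons $T_j\to\infty$ and states $x_j$ such that $\lambda(\{t\mid\dist(x_j(t),\MM)>\varepsilon\})=o(T_j)$ for every $\varepsilon>0$.
\item The pair $(z^-,z^+)$ is linked.
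\item Problem~\eqref{eq:ocp} is feasible for all large $T$, and all $\delta$-optimal processes with $\delta\le\delta_0$ satisfy \eqref{eq:exp}--\eqref{eq:measure} as in Theorem~\ref{thm:turnpike}(a), with $K$ independent of $T$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the set of nondegenerate systems. It is open by Proposition~\ref{prop:open}. By Proposition~\ref{prop:dense}, it has full measure in each $\Theta_\nu$ with $\nu\ge2d$. It is dense because polynomials are dense in $\Sigma^k$. Theorem~\ref{thm:turnpike}(b) shows that (i) implies (ii), and Theorem~\ref{thm:turnpike}(a) shows that (ii) implies (iii). Finally, (iii) implies (i) by~\eqref{eq:measure}, applied to $\delta_0$-optimal processes, because $\PP\subseteq\MM$.
\end{proof}

\begin{remark}
By Sard's theorem and the first variation in Step~2 above, zero is a regular value of $f$ on $\{\eta\ne0\}$ for almost every $\theta\in\Theta_\nu$. Also $\rank C_p=r$ for almost every $\theta$. So near $X$ the set $\MM$ is typically a manifold of dimension $n-r$, which can be arbitrarily large, while the turnpike is finite.
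\end{remark}

\begin{remark}
Suppose that all critical points of $\HH$ in $\RR^d$ are nondegenerate. Exhaust $\RR^n$ by countably many products of balls that satisfy Assumption~\ref{as:standing}. For $m<r\le n$, a residual set of systems, and almost every system in $\Theta_\nu$ with $\nu\ge2d$, is nondegenerate for all of them at once. For these systems, Theorem~\ref{thm:turnpike} applies to every uniformly bounded family of optimal processes of the problem without state constraints.
\end{remark}

\section{Examples}\label{sec:examples}

We first verify nondegeneracy for a physical model. The remaining examples show that the hypotheses of Theorem~\ref{thm:main} are needed.

\begin{example}[a motor with a nonlinear load]
Let $\phi$ be a smooth Morse function on $\RR$, for instance $\phi=1-\cos$. A DC motor with angle $x_1$, angular momentum $x_2$, current $x_3$ and load potential $\phi$ is described by
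\[
\dot x_1=x_2,\qquad \dot x_2=-\phi'(x_1)-x_2+x_3,\qquad \iota\,\dot x_3=-x_2-x_3+u .
\]
The inductance is $\iota=1$, in which case $q=0$, or $\iota=0$, in which case $q=1$. Here $\HH=\phi(x_1)+\frac12x_2^2+\frac\iota2x_3^2$ and $f=(x_2,x_3)$. Thus $r=2$, $m=1$, and $\MM$ is the $x_1$-axis.

Condition~\ref{N1} follows from the chain structure $u\to x_3\to x_2\to x_1$. A vector in $\ker C_p$ has the form $(x_1,0,0)$. In~\ref{N2}, the condition $Ex\in\ran B_p$ gives $x_1=0$. In~\ref{N3}, the second row gives $\phi''(p_1)x_1=0$. Condition~\ref{N4} is immediate. A lossless motion satisfies $x_2=0$, $\dot x_1=0$ and $0=\dot x_2=-\phi'(x_1)$, which is~\ref{N5}. So Theorem~\ref{thm:turnpike} applies under Assumption~\ref{as:standing}. For linked end points, the turnpike is exponential and consists of the rest positions of the load.
\end{example}

\begin{example}[controllability to and from $\MM$ is not enough]
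Consider, without state constraints,
\[
\dot x_1=-2x_1+x_2,\qquad \dot x_2=-x_1+u,\qquad |u|\le1,
\]
with $\HH=\frac12\norm x^2$, $R=\diag(2,0)$ and both end points equal to $(1,2)$. Then $\MM=\{x_1=0\}$, and the hypotheses (A1)--(A4) of~\cite{Kar23} hold by~\cite[Remark~15]{Kar23}. With $v=x_2-x_1$, the system reads $\dot x_1=-x_1+v$, $\dot v=-v+u$. The control $u=-1$ steers $(1,2)$ onto $\MM$. The control $u=0$ steers $(0,\mathrm e)\in\MM$ to $(1,2)$ in time one. So (A5) and (A6) of~\cite{Kar23} hold as well.

However, $v(0)=v(T)=1$ forces $u=1$ almost everywhere. The only feasible trajectory is constant and has distance one from $\MM$. Thus~\cite[Theorem~14]{Kar23} needs a further hypothesis that allows one to wait on $\MM$ at no cost. Linked end points provide this.
\end{example}

The last two examples use the following observation. Suppose that a family of processes satisfies
\begin{equation}\label{eq:slow}
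\DD([0,T])\to0\quad\text{and}\quad\liminf\int_0^T\norm{f(x)}\dt>0\qquad\text{as }T\to\infty .
\end{equation}
Then it satisfies no uniform bound $\lambda(\{t\mid\dist(x(t),\MM)>\varepsilon\})=O(\varepsilon^{-\alpha})$ with $0<\alpha<1$, and in particular no logarithmic one. Indeed, $\norm f=O(\dist(\cdot,\MM))$ on $X$, so such a bound would give $\int_0^T\norm f\dt\le O(\sigma^{1-\alpha})+\DD([0,T])/\sigma$ for all small $\sigma>0$. In both examples, optimal processes exist by Remark~\ref{rem:scope}.

\begin{example}[genericity is needed]
Let $\HH=\frac12\norm x^2$, let $Z$ be the closed unit ball of $\RR^3$, let $U=[-1,1]$, and consider
\[
\dot x_1=-x_1+x_2+u,\qquad \dot x_2=-x_1,\qquad \dot x_3=-x_3 .
\]
Here $f=(x_1,x_3)$, so $r=2>m$. Take $z^-=0$ and $z^+=(0,\frac12,0)$. Let $\varphi$ increase smoothly from $0$ to $\frac12$ on $[0,1]$, with $\varphi'(0)=\varphi'(1)=0$. For large $T$, the functions $x_2=\varphi(t/T)$, $x_1=-\dot x_2$ and $x_3=0$ define a feasible process. Hence the end points are linked and $V_T=O(1/T)$. Every feasible process has $\int|x_1|\dt\ge\frac12$, so the optimal processes satisfy~\eqref{eq:slow}.
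\end{example}

\begin{example}[the condition $r>m$ is needed]
Let $1\le r\le m$, $q=0$ and $n=r+2$. Let $\HH=\frac12\norm x^2$, let $Z$ be the closed ball of radius two, and let $U=[-1,1]^m$. Write $x=(\xi,v)\in\RR^2\times\RR^r$, and let $\Omega$ be the rotation by a right angle. The system
\begin{align*}
\dot\xi&=(1+v_1)\Omega\xi-(\norm\xi^2-1)v_1\xi+u_1\xi,\\
\dot v_1&=(\norm\xi^2-1)\norm\xi^2-v_1+u_1,\qquad \dot v_j=-v_j+u_j\quad(2\le j\le r)
\end{align*}
has the form~\eqref{eq:ph} with $f=v$. We show that the alternative of Theorem~\ref{thm:turnpike} fails for all systems in a neighborhood of it in $\Sigma^\infty$.

Let $\tilde B$ consist of the first $r$ columns of $B$, and set the other inputs to zero. Near the circle $\{\norm\xi=1,\ v=0\}$, the matrix $Df\,\tilde B$ is invertible, and the feedback $-(Df\,\tilde B)^{-1}Df\,J\eta$ makes the surface $\MM$ invariant. For the displayed system, the flow on $\MM$ is $\dot\varrho=-\varrho^3(\varrho^2-1)$, $\dot\vartheta=1$ in polar coordinates. It has a hyperbolic attracting cycle, on which the feedback vanishes. Every nearby system therefore has such a cycle $\bar x$ in $\MM$, of some period $T_*$, with control values in $U^\circ$.

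Take $z^-=z^+=\bar x(0)$. If $T$ is a multiple of $T_*$, then $\bar x$ is optimal, since it dissipates nothing. It stays on $\MM$, so conclusion (b) fails. It spends a fixed fraction of the time away from any given finite set, so conclusion (a) fails too.

For $r=m$, even the distance to $\MM$ obeys no exponential estimate. For the displayed system, the linearization along the cycle is
\[
\dot{\tilde\vartheta}=v_1,\qquad \dot{\tilde\varrho}=u_1,\qquad \dot v_1=2\tilde\varrho-v_1+u_1,\qquad \dot v_j=-v_j+u_j .
\]
It is controllable, and controllability over one period persists for nearby systems. For small $\sigma\ge0$ we can thus steer $\bar x(0)$ to $\bar x(-\sigma)$ in time $T_*$ with $f=O(\sigma)$. Following the cycle for time $\sigma$ closes a loop of duration $T_*+\sigma$ that dissipates $O(\sigma^2)$. For $T=jT_*+\tau$ with $0\le\tau<T_*$, we use $j$ loops with $\sigma=\tau/j$. This gives $V_T=O(1/T)$, so the measure turnpike at $\MM$ holds.

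Near the cycle, the flow on $\MM$ has a smooth asymptotic phase $\varphi$ with values in $\RR/T_*\mathbb Z$ and $\dot\varphi=1$, see~\cite{Guc75}. It also has a smooth Lyapunov function $\psi\ge0$ that vanishes exactly on the cycle and satisfies $\dot\psi\le-k_0\psi$ with $k_0>0$. One may take the square of a transversal Floquet coordinate. Since $\ran B(x)$ is complementary to the tangent space of $\MM$, we can extend both functions to a tube around the cycle, constant along the fibers $x+\ran B(x)$ for $x\in\MM$. On $\MM$ their time derivatives do not depend on $u$. Along every process in the tube we thus have
\[
\dot\varphi=1+O(\norm f),\qquad \dot\psi\le-k_0\psi+O(\norm f).
\]
Along optimal processes, $f(x(\cdot))$ is uniformly Lipschitz and $V_T\to0$. Hence $\sup_t\norm{f(x(t))}\to0$, and these processes stay in the tube for large $T$. For $T=(j+\frac12)T_*$, the condition $x(0)=x(T)$ gives $\int_0^T|\dot\varphi-1|\dt\ge T_*/2$. So~\eqref{eq:slow} holds along these horizons.
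\end{example}

\section{Conclusion}\label{sec:conclusion}

We have studied minimal energy supply for semi-explicit pH descriptor systems with a Morse Hamiltonian under compact constraints. If there are more dissipation channels than inputs, then a generic system can avoid dissipation permanently only by resting at a critical point of the Hamiltonian. The problem is then dissipative with respect to these finitely many points. It has an exponential turnpike there when the end points are linked, and no manifold turnpike otherwise.

For $r\le m$, this description fails on open sets of systems, and we do not know the generic rate of approach to $\MM$. Matrices $E(x)$ of varying rank are not covered. It would also be useful to decide when nondegeneracy is generic within a fixed network structure, where only physical parameters may be perturbed.

\end{document}
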